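\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{algorithm}{Algorithm}[section]

\newcommand{\D}{\mathbb{D}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\hh}{\mathbf{h}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\artanh}{artanh}

\title{The Local Approach to Causal Inference\\ without Network Exogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
Auerbach, Guo and Tabord-Meehan model network interference by letting an agent's expected outcome be a continuous function of her rooted network, which they take to be exogenous. We show that continuity can take the place of exogeneity. Links, treatments and outcomes all depend on a latent type, and the researcher sees one cross-section of one sparse stochastic block model. Under homophily of any strength and nondegeneracy conditions, the structural function is identified at every infinite rooted tree, although types cannot be consistently estimated. No instrument, exposure map or bound on the range of interference is used. If spillovers come from a local dynamic process with a finite social multiplier, an explicit estimator converges at a polynomial rate, uniformly over infinite trees of bounded degree. Under a geometric modulus of continuity alone the best rate is logarithmic, even with exogenous networks. In a two-type model with degree cap $\Delta$ and correlation $\theta$ between the types of neighbors, continuity yields identification if and only if $(\Delta-1)\theta>1$.
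\end{abstract}

\section{Introduction}

To evaluate a policy that changes who is treated, or who is linked to whom, one must know how outcomes respond to the surrounding network. In most data, however, people choose their links and their treatments. The traits behind those choices also affect outcomes. An agent with many treated friends may do well because of her friends, or because she is the kind of person who has such friends.

\citet{AGT}, henceforth AGT, give a general language for these policy effects. An agent's effective treatment is her rooted network, meaning the links and treatments as seen from her position. The structural function need only be continuous, in the sense that distant parts of the network matter little. Their analysis assumes that rooted networks are exogenous and that many independent networks are observed. They leave endogenous networks and single-network data to future work, and they caution that convergence may be slow. This paper takes up the three issues together.

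Our main observation is that AGT's continuity assumption has identifying power. Under homophily, the posterior distribution of an agent's type is a \emph{discontinuous} function of her rooted network. Two networks can agree up to an arbitrarily large radius and still carry different information about the root. They then have nearly the same causal effect but different selection, and comparing them separates the two.

We develop this into three results for a sparse stochastic block model with self-selected treatments. First, continuity identifies the structural function of every latent type at every infinite rooted tree (Theorem~\ref{thm:id}). Such trees describe, in the limit, the agents in the giant component. Homophily may be arbitrarily weak.

Second, the structural function can be estimated from one network at a polynomial rate (Theorem~\ref{thm:poly}). The bound is uniform over infinite trees of bounded degree, so it covers policies that alter links as well as treatments. It requires that spillovers come from some local process with a finite social multiplier. The process is unknown, its states are unobserved, and it need not be smooth. A restriction of this kind is needed, since a geometric modulus of continuity allows only logarithmic rates even under exogeneity (Theorem~\ref{thm:log}).

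Third, we find the exact boundary of identification in a two-type model with capped degrees (Theorem~\ref{thm:sharp}). It is the uniqueness threshold of the Ising model on a tree. At or below it, a population with no causal effects is observationally equivalent to one with no confounding.

\citet{ST} show that homophily and influence are generically confounded. One response is a parametric model of both links and outcomes \citep{GI}. Another is to control for latent traits that the network reveals in the limit. This requires growing degrees \citep{JM,A22,MS} or homophily that strengthens with the sample size \citep{Starck}. A third is sensitivity analysis \citep{Clark}. The closest work is \citet{ET}, who use other agents' variables as negative controls. A negative control must be known to have no effect on the outcome, and in AGT's model no part of an agent's component has that status. To our knowledge, no earlier result identifies the structural function nonparametrically with bounded expected degree, fixed latent homophily and interference of unlimited range.

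Several ideas are borrowed. Setting a continuous response against discontinuous selection is the logic of regression discontinuity \citep{HTV} and of the exogeneity test of \citet{Caetano}. Conditional probabilities that remain sensitive to arbitrarily distant sites are studied by \citet{vEFS}. Undoing confounding by a matrix inversion follows \citet{KP}. For the polynomial rate, we extend the oscillation method of \citet{Dob} to differences of all orders, and then use the interpolation method of \citet{Bar} and \citet{PR}. Related passages from mixing to analyticity, for Gibbs measures, appear in \citet{DS}, \citet{LWYY} and \citet{SS}. Low-order expansions are used in randomized network experiments by \citet{CEY} and \citet{LE}.

Section~\ref{sec:local} describes what a rooted network reveals about its root. Section~\ref{sec:model} gives the outcome model. Section~\ref{sec:apps} contains the identification and estimation results, and Section~\ref{sec:two} the threshold. Section~\ref{sec:conc} discusses limitations. Proofs are in the appendix.

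\section{Local configurations and latent types}\label{sec:local}

\subsection{Informal description}

Suppose that agents are enthusiasts or skeptics. Enthusiasts take up the treatment more often, and both types favor links to their own kind. Consider a tree with $s$ levels of observationally identical agents, each with $d$ children. Below the last level put treated agents. Each is weak evidence that her parent is an enthusiast. If $d$ is large, the $d$ pieces of evidence are jointly strong. The same happens at the next level up, so the evidence reaches the top however large $s$ is. Untreated agents at the bottom lead to the opposite conclusion.

Now attach this tree to a network of interest, at distance $r$ from its root. Part of the evidence survives the remaining $r$ steps. How much depends on $r$, but it does not vanish as $s$ grows. The causal effect of the bottom level does vanish. In the limit we observe two different mixtures of the same two type-specific outcomes, and we can solve for both. Letting $r$ grow then removes the causal effect of the attachment.

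\subsection{Formal definition}

\subsubsection{Terminology and notation}

Networks are undirected, unweighted and locally finite. Each agent has a treatment $T_i$ in a finite set with at least two elements. The rooted network $G_i$ is the component of $i$, with its treatments, rooted at $i$ and taken up to isomorphism. Write $g^r$ for the truncation of $g$ at radius $r$. In the \emph{local topology} of \citet{BS}, a sequence converges to $g$ if, for every $r$, its truncations eventually equal $g^r$.

Let $\T$ be the set of rooted trees and $\T_\Delta$ the subset with degrees at most $\Delta$, where always $\Delta\ge3$. The number of agents in a finite tree $F$ is $|F|$. The \emph{branches} of a tree are the subtrees rooted at the root's children. The entrywise product of vectors is $\odot$.

\subsubsection{Network formation}

\begin{assumption}\label{a:form}
There are $n$ agents with independent latent types $\sigma_i\in[q]$, drawn from a distribution $\pi$. Given the types, all links and treatments are independent. Agents $i$ and $j$ are linked with probability $W_{\sigma_i\sigma_j}/n$, and $T_i=t$ with probability $p_{\sigma_i}(t)$. The matrix $W$ is symmetric. All entries of $(\pi,W,p)$ are positive and do not depend on $n$.
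\end{assumption}

The researcher knows $q$ but not $(\pi,W,p)$. Expected degrees are bounded, so a typical agent's type would remain uncertain even if all other types were revealed.

Let $K=W\diag(\pi)$, let $\lambda_a=\sum_bK_{ab}$, and let $\phi_t$ be the vector with entries $e^{-\lambda_a}p_a(t)$. For a finite tree $F$ whose root has treatment $t$ and branches $F^{(1)},\dots,F^{(j)}$, define
\begin{equation}\label{eq:L}
L(F)=\phi_t\odot KL(F^{(1)})\odot\dots\odot KL(F^{(j)}),\qquad \ell(F)=\frac{L(F)}{\mathbf 1'L(F)}.
\end{equation}
This is the likelihood of $F$ as a function of the root's type. As $n\to\infty$, the probability that $\sigma_i=a$ given $G_i=F$ tends to
\[
\pi(a\mid F)=\frac{\pi_aL_a(F)}{\pi'L(F)}.
\]

\begin{assumption}\label{a:hom}
(i) $W$ is invertible, and $W_{aa}>W_{ab}$ for all $b\ne a$. (ii) For every type $a$ there is a finite tree $F$ such that $(KL(F))_a>(KL(F))_b$ for all $b\neq a$.
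\end{assumption}

Part (i) is a rank condition together with homophily. Part (ii) says that some finite branch is attached at a higher rate to type $a$ than to any other type. Neither part sets a minimum signal strength. For instance, the model may lie below the threshold at which links allow types to be guessed better than by chance \citep{MNS}.

\subsubsection{Persistent evidence}

Fix an integer $d\ge2$ and a treatment $t_0$. Let $\D$ be the infinite tree in which every agent has treatment $t_0$ and $d$ children. For a finite tree $F$, let $\D_0F=F$, and let $\D_{s+1}F$ have a root with treatment $t_0$ and $d$ branches equal to $\D_sF$. Then $\D_sF\to\D$ for every $F$. By \eqref{eq:L},
\[
\ell(\D_{s+1}F)=\Psi(\ell(\D_sF)),\qquad \Psi(\ell)\propto\phi_{t_0}\odot(K\ell)^{\odot d},
\]
where $\Psi$ maps the probability simplex to itself.

\begin{definition}\label{d:adm}
A degree bound $\Delta$ is \emph{admissible} if there are $d<\Delta$, a treatment $t_0$, and finite trees $F_1,\dots,F_q$ in which every agent has fewer than $\Delta$ children, such that:
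\begin{enumerate}
\item[(i)] the limits $\ell_a=\lim_s\ell(\D_sF_a)$ exist, and $\Lambda=(\ell_1,\dots,\ell_q)$ is invertible;
\item[(ii)] the Jacobian of $\Psi$ at each $\ell_a$ has spectral radius less than one.
\end{enumerate}
\end{definition}

Thus the single network $\D$ can be approached in $q$ ways, with linearly independent limiting likelihoods. Replacing $F_a$ by $\D_{s_0}F_a$ for a large fixed $s_0$, we always take $\ell(F_a)$ as close to $\ell_a$ as the proofs require.

\begin{proposition}\label{p:phase}
Maintain Assumptions \ref{a:form} and \ref{a:hom}(i).
\begin{enumerate}
\item[(a)] Assumption \ref{a:hom}(ii) holds if $\lambda_1=\dots=\lambda_q$ and the distributions $p_1,\dots,p_q$ are distinct.
\item[(b)] If Assumption \ref{a:hom}(ii) holds, every sufficiently large $\Delta$ is admissible.
\end{enumerate}
\end{proposition}

Assumption \ref{a:hom} defines an open set of parameters. It therefore also allows unequal expected degrees, in which case the number of an agent's links is itself confounded.

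\section{Econometric model}\label{sec:model}

\subsection{Main specification}

AGT write $Y_i=h(G_i,U_i)$, with $U_i$ independent of the network. We let $U_i$ contain the type $\sigma_i$, and write $h(g,a)$ for the mean potential outcome of a type $a$ agent who is placed in the rooted network $g$. The researcher observes links, treatments and one outcome per agent.

\begin{assumption}\label{a:out}
Given all types, links and treatments, $Y_i$ has mean $h(G_i,\sigma_i)$ and second moment at most one, and outcomes in different components are uncorrelated.
\end{assumption}

The value one is a choice of units. Dependence within a component is unrestricted, as is the interaction between $g$ and $a$. The substantive restriction is that other agents' types affect the mean of $Y_i$ only through links and treatments. We return to it in Remark~\ref{r:limits}.

\begin{assumption}\label{a:cont}
For every $a$, the function $h(\cdot,a)$ is continuous on $\T$.
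\end{assumption}

This is AGT's smoothness condition applied to each type. It is related to the approximate neighborhood interference of \citet{Leung}. It suffices for identification.

For polynomial rates we say more about how spillovers arise. A \emph{local interaction process} has a standard Borel state space and a measurable rule
\[
X_{it}=\Phi(N_{i,t-1},\varepsilon_{it}).
\]
Here $N_{i,t-1}$ lists $(T_j,\xi_j,X_{j,t-1})$ for $j=i$ and, without order, for the neighbors of $i$. The persistent traits $\xi_i$ and the shocks $\varepsilon_{it}$ are independent uniform variables. Let $\nu_{it}$ be the conditional law of $X_{it}$ given $N_{i,t-1}$.

Fix a network and the traits. Run the process with the same shocks from two initial profiles that differ only at agent $j$. The impulse response is
\[
I_{ij}(t)=\sup E\|\nu_{it}-\nu'_{it}\|_{TV},
\]
where the supremum is over such pairs and total variation distance takes values in $[0,1]$. Let $\mathcal R(t)$ be the supremum of $\sum_jI_{ij}(t)$ over forests with degrees at most $\Delta$, treatments, distinct traits and agents $i$.

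\begin{assumption}\label{a:stab}
There is a local interaction process with $\mathcal R(R)\le\delta$, for some $R\ge1$ and $\delta\in(0,1)$, and a measurable function $y$ with $|y|\le1$, such that $h(g,a)=\lim_tE[y(X_{ot},a)]$ for every $g\in\T_\Delta$ with root $o$.
\end{assumption}

Suitable $R$ and $\delta$ exist whenever the \emph{social multiplier} $\sum_t\mathcal R(t)$ is finite. Short-run amplification is allowed. The appendix shows that the limit exists and does not depend on the initial states.

\subsection{Examples}

The following models satisfy Assumption \ref{a:stab} for every $\Delta$, after rescaling the outcome.

\begin{example}
(Finite range): Let $h(g,a)$ be any bounded function of $(g^r,a)$, as in AGT's models of neighborhood spillovers and social capital. Let the state record the agent's truncated networks of radius $0,\dots,r$, using traits as names. Each period she rebuilds the record of radius $s$ from her own data and her neighbors' records of radius $s-1$. Then $\mathcal R(r+1)=0$.
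\end{example}

\begin{example}
(Linear social interactions): Let $A$ be a substochastic matrix that weights an agent's neighbors equally, and let $x_i$ be a bounded index of her own and her neighbors' treatments. Take $|\delta_0|<1$. With probability $|\delta_0|A_{ij}$, agent $i$ adopts the state of $j$ times the sign of $\delta_0$. With probability $1-|\delta_0|$ she adopts $x_i$, and otherwise zero. The long-run mean is proportional to $(I-\delta_0A)^{-1}x$, and $\mathcal R(1)\le|\delta_0|$. Adding a type effect gives AGT's social interactions model with an endogenous error.
\end{example}

\begin{example}
(Nonlinear responses): Let $X_{it}$ equal $b(N_{i,t-1})$ plus normal noise with standard deviation $s>0$. Suppose $|b|\le1$, and that its Lipschitz constants in the individual states sum to at most $\delta_0<1$. Changing one initial state moves at most $\Delta+1$ states at time one, each by at most two. Iterating the Lipschitz bound gives $\mathcal R(t)\le(\Delta+1)\delta_0^{t-1}/s$. The function $b$ may have kinks, and the noise may be arbitrarily small.
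\end{example}

\subsection{Parameters of interest}

We study the row vector $\hh(g)=(h(g,1),\dots,h(g,q))$. AGT's average structural function is $h(g)=\hh(g)\pi$, and a policy that changes $g$ to $g'$ has effect $h(g')-h(g)$. These do not depend on how the types are labelled. Statements about $\hh$ hold up to one relabelling.

What the data reveal directly is the confounded regression
\begin{equation}\label{eq:m}
m(F)=\sum_a\pi(a\mid F)\,h(F,a).
\end{equation}
For a finite tree $F$, let $\hat m(F)$ be the mean outcome of the agents with $G_i=F$, or zero if there are none. Lemma~\ref{l:data} shows that $\hat m(F)$ is consistent for $m(F)$. It also gives a consistent moment estimator of $(\pi,W,p)$.

\section{Applications to causal inference}\label{sec:apps}

\subsection{Identifying policy effects}

A \emph{stem of length} $r\ge1$ is a finite rooted tree $H$ with a distinguished leaf at distance $r$ from the root. Let $H\oplus F$ be the tree formed by linking the root of $F$ to that leaf. Applying \eqref{eq:L} along the path to the leaf gives
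\[
\pi(\cdot\mid H\oplus F)\propto M_H\,\ell(F),\qquad M_H=\diag(\pi)D_0KD_1K\cdots D_rK.
\]
Here $D_j$ is diagonal. Its diagonal is the entrywise product of $\phi_t$, for the treatment $t$ of the $j$th agent on the path, and of $K\ell(F')$ over the branches $F'$ of $H$ that leave the path at that agent. In particular $M_H$ is invertible. Rescaling \eqref{eq:m} gives the identified quantity
\begin{equation}\label{eq:v}
v_H(F):=\big(\mathbf 1'M_H\ell(F)\big)\,m(H\oplus F)=\hh(H\oplus F)\,M_H\,\ell(F).
\end{equation}

\begin{theorem}\label{thm:id}
Under Assumptions \ref{a:form}, \ref{a:hom}, \ref{a:out} and \ref{a:cont}, $\hh(g)$ is identified at every infinite $g\in\T$. Let $H_r$ be $g^r$ with any agent at distance $r$ distinguished. Then
\begin{equation}\label{eq:id}
\hh(g)=\lim_{r\to\infty}\lim_{s\to\infty}\big(v_{H_r}(\D_sF_1),\dots,v_{H_r}(\D_sF_q)\big)(M_{H_r}\Lambda)^{-1}.
\end{equation}
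\end{theorem}

The target $g$ need not reveal its root's type. It may be an infinite path, for example. Interference may also decay arbitrarily slowly, and in particular more slowly than information decays along a path in $g$. This is possible because the inner limit removes the causal contamination before the matrix is inverted.

\begin{remark}\label{r:limits}
Two restrictions are inherent in any argument based on the regression $m$. A finite tree $F$ is an isolated point of $\T$, so $\hh(F)$ can be moved in a direction orthogonal to $\pi(\cdot\mid F)$ without changing $m$ or violating continuity. Next, suppose that outcomes could depend directly on neighbors' types. The models $Y_i=\sigma_i$ and $Y_i=E[\sigma_i\mid T_i,\text{neighbors' types}]$ have the same limiting regression on $G_i$. Own treatment has no effect in the first, and generally has one in the second.
\end{remark}

\subsection{Estimating policy effects}

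The sample analogue of \eqref{eq:id} is consistent but slow. Under a modulus of continuity alone, slowness is unavoidable.

\begin{theorem}\label{thm:log}
Maintain Assumptions \ref{a:form}, \ref{a:hom} and \ref{a:out}, let $\Delta$ be admissible, and fix $\rho\in(0,1)$. Consider the functions $h$ with $|h(g,a)-h(\tilde g,a)|\le2\rho^r$ whenever $g,\tilde g\in\T_\Delta$ and $g^r=\tilde g^r$.
\begin{enumerate}
\item[(i)] There is $\kappa>0$ such that, with probability tending to one, the sample analogue of \eqref{eq:id} at suitable $r$ and $s$ has error at most $(\log n)^{-\kappa}$ at all infinite $g\in\T_\Delta$.
\item[(ii)] There are $\kappa'<\infty$ and an infinite $g\in\T_3$ with the following property. Every estimator of $h(g)$ has error at least $(\log n)^{-\kappa'}$ with probability at least $1/2-o(1)$, under some $h$ in this class that does not depend on the type.
\end{enumerate}
\end{theorem}

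The difficulty is that a ball of radius $r$ has exponentially many agents, while a given configuration can be expected in the data only if it has $O(\log n)$ agents. Under Assumption \ref{a:stab}, both limits in \eqref{eq:id} can be computed to accuracy $e^{-ck}$ from trees with only $O(k)$ \emph{agents}. We explain this next.

\subsubsection{Extrapolating from small trees}

A \emph{host} is a tree on a set $V$, with root $o$ and degrees at most $2\Delta$. Let $V_s$ be its ball of radius $s$. For finite $S\subseteq V$, let $\tau(S)$ be the size of the smallest connected set containing $S\cup\{o\}$.

A \emph{bridge} is a family of forests $g[Z]$ on $V$, indexed by the finite sets $Z\subseteq V$. Each forest has degrees at most $\Delta$ and uses only host links. The treatment of $i$ in $g[Z]$ depends only on $Z\cap\{i\}$, and the presence of link $ij$ depends only on $Z\cap\{i,j\}$. One may think of $Z$ as the set of agents to whom a policy is applied. We evaluate $h(g[Z],a)$ at the component of $o$.

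For a function $f$ on the finite subsets of $V$, and constants $\eta,\alpha\in(0,1)$, define
\[
\nabla_Sf(Z)=\sum_{B\subseteq S}(-1)^{|S\setminus B|}f(Z\triangle B),\qquad
\|f\|=\sup_Z\sum_S\eta^{|S|}e^{\alpha\tau(S)}|\nabla_Sf(Z)|.
\]
The norm is finite when interactions among many agents, or widely spread agents, are suitably controlled. It decreases when $\eta$ or $\alpha$ decreases.

\begin{proposition}\label{p:decay}
Under Assumption \ref{a:stab} there are $\eta,\alpha>0$, depending only on $(\Delta,R,\delta)$, such that $Z\mapsto h(g[Z],a)$ has norm at most two for every bridge and every $a$. Moreover, $|h(g,a)-h(\tilde g,a)|\le2\delta^{\lfloor r/R\rfloor}$ whenever $g,\tilde g\in\T_\Delta$ and $g^r=\tilde g^r$.
\end{proposition}

A bound on the response to one agent's state thus controls interactions of every order.

\begin{lemma}\label{l:extra}
There are weights $w_{k,j}\in[0,1]$ and constants $C,c>0$, depending only on $(\eta,\alpha)$, such that
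\[
\mathcal E_kf:=\sum_{S:\,\tau(S)\le k}w_{k,|S|}\nabla_Sf(\emptyset)
\]
satisfies $|f(V_s)-\mathcal E_kf|\le Ce^{-ck}\|f\|$ for all $s\ge k\ge1$. The quantity $\mathcal E_kf$ is a sum of at most $(16\Delta^2)^k$ values $f(B)$ with $|B|\le k$, each with a coefficient in $[-1,1]$.
\end{lemma}

The weights are given in Appendix \ref{s:extra}.

\subsubsection{Estimator}

We use one bridge for each limit in \eqref{eq:id}.

The \emph{inner bridge} depends on a stem $H$ and an index $a$. Its host is $H\oplus\D$, together with a private copy of $F_a$ rooted at each agent $u$ of $\D$. If $u\in Z$, she has treatment $t_0$ and is linked to her children in $\D$. If $u\notin Z$, she instead has the treatment and the children of the root of her copy of $F_a$. All other links are always present. The component of the root is then $H\oplus F_a[Z]$, for a finite tree $F_a[Z]$ with $O(1+|Z|)$ agents.

The \emph{outer bridge} depends on the target $g$. Its host is $H_k\oplus\D$, with $H_k$ as in Theorem~\ref{thm:id}. An agent of $H_k$ who is off the distinguished path is linked to her parent if and only if she belongs to $Z$. Nothing else depends on $Z$. The component of the root is $H_k[Z]\oplus\D$, for a stem $H_k[Z]$ with at most $k+1+|Z|$ agents.

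\begin{algorithm}\label{alg}
Input: the data, an infinite $g\in\T_\Delta$, the objects $d,t_0,F_1,\dots,F_q$ of Definition~\ref{d:adm}, constants $\eta,\alpha$, and integers $k,N$. Output: $\hat\hh(g)$.
\begin{enumerate}
\item Estimate $(\pi,W,p)$ as in Lemma \ref{l:data}. With these estimates and $\hat m$, form the plug-in versions $\hat M_H$, $\hat\Lambda$ and $\hat v_H$.
\item For each stem $H$ needed in Step 3, use the inner bridges to compute
\[
\hat u_a=\mathcal E_{Nk}\big[Z\mapsto\hat v_H(F_a[Z])\big],\qquad
\tilde\hh(H)=(\hat u_1,\dots,\hat u_q)(\hat M_H\hat\Lambda)^{-1}.
\]
\item Use the outer bridge to compute $\hat\hh(g)=\mathcal E_k\big[Z\mapsto\tilde\hh(H_k[Z])\big]$.
\end{enumerate}
If a step is undefined, return zero.
\end{algorithm}

\subsubsection{Bound on estimation error}

\begin{theorem}\label{thm:poly}
Maintain Assumptions \ref{a:form}, \ref{a:hom} and \ref{a:out}, and let Assumption \ref{a:stab} hold for an admissible $\Delta$. There are $\kappa>0$ and a choice of inputs, with $k=\lfloor\epsilon\log n\rfloor$ and the others fixed, such that
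\[
P\Big(\sup_{g\in\T_\Delta\text{ infinite}}\ \max_a|\hat h(g,a)-h(g,a)|\le n^{-\kappa}\Big)\to1.
\]
The exponent and the inputs depend only on $(\pi,W,p,\Delta,R,\delta)$. The convergence is uniform over all outcome models that satisfy the assumptions.
\end{theorem}

It follows that $(\hat\hh(g')-\hat\hh(g))\hat\pi$ estimates the policy effect with error $O_p(n^{-\kappa})$, simultaneously for all infinite $g,g'\in\T_\Delta$. This includes treating everyone, and adding or removing links or agents, provided the root's component remains such a tree. Because the bound is simultaneous, it also applies to a policy chosen after seeing the data.

\begin{remark}
The case $q=1$ has no confounding. There the theorem shows that a finite social multiplier removes the logarithmic barrier of Theorem \ref{thm:log}(ii) for exogenous networks.
\end{remark}

\begin{remark}
The theorem establishes what is possible in large samples. The exponent given by the proof is very small, and we do not claim that it is optimal. The estimator uses rare finite components, so it shares the fragility of other methods based on thin sets \citep{KT}. Like a bandwidth, its inputs depend on features of the model. We do not study how to choose them from the data.
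\end{remark}

\section{A two-type illustration}\label{sec:two}

When homophily is weak, the argument needs some agents with many links. We now find exactly how many.

Let the types be $\pm1$ with equal probability. Let treatments take values in $\{-1,0,1\}$, with $p_a(t)\propto e^{\beta at}$ and $\beta>0$. For example, an agent adopts one of two rival products or neither. Let $W_{ab}=\lambda(1+\theta ab)$ with $\theta\in(0,1)$. In the local limit of this model, the shape of the tree is independent of the types. Each child has her parent's type with probability $(1+\theta)/2$, independently across links.

The \emph{capped population} has the same law of types and treatments given the shape. The shape has any distribution on trees with degrees at most $\Delta$ that gives every finite such tree positive probability. Conditional mean outcomes are $h(G_i,\sigma_i)$, with $h(\cdot,a)$ continuous on $\T_\Delta$. The researcher knows $\theta$, $\beta$, and the joint law of the rooted network and the outcomes of all its agents.

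\begin{theorem}\label{thm:sharp}
\begin{enumerate}
\item[]
\item[(i)] If $(\Delta-1)\theta>1$, then $\Delta$ is admissible, and $\hh(g)$ is identified in the capped population at every infinite $g\in\T_\Delta$.
\item[(ii)] If $(\Delta-1)\theta\le1$, then $\hh(g)$ is identified at no $g$. There are two continuous models with the same joint law of all observables. In the first, no policy has any effect. In the second, outcomes do not depend on types, and changing every treatment from $0$ to $1$ raises the mean outcome by at least $\tanh\beta$. If $\Delta\theta<1$, both models also satisfy Assumption \ref{a:stab}.
\end{enumerate}
\end{theorem}

The threshold is the classical one for the Ising model on a tree \citep[see][]{Lyons}. It does not depend on the strength $\beta$ of selection into treatment. Notably, it is \emph{weak} homophily that defeats identification. Weak homophily produces associations that fade with distance, and a causal mechanism can imitate them. Strong homophily produces associations that no continuous structural function can imitate. The block model has no cap, which is why Theorem~\ref{thm:id} has no threshold.

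\section{Conclusion}\label{sec:conc}

Continuity in the local topology was introduced as a way to pool similar agents. In sparse homophilous networks it also separates selection from causation. Together with a finite social multiplier, it gives polynomial rates for policy effects from one endogenous network.

The results assume finitely many types, and targets that are trees. The rates also require targets of bounded degree. Continuous types, clustered networks, the optimal exponent and confidence intervals remain open. So does identification in the capped population under Assumption \ref{a:stab} when $1/\Delta\le\theta\le1/(\Delta-1)$.

\begin{thebibliography}{99}\small
\bibitem[Anandkumar et al.(2012)]{AHK} Anandkumar, A., D. Hsu and S. Kakade (2012). A method of moments for mixture models and hidden Markov models. \emph{Conference on Learning Theory}.
\bibitem[Auerbach(2022)]{A22} Auerbach, E. (2022). Identification and estimation of a partially linear regression model using network data. \emph{Econometrica} 90.
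\bibitem[Auerbach, Guo and Tabord-Meehan(2021)]{AGT} Auerbach, E., H. Guo and M. Tabord-Meehan (2021). The local approach to causal inference under network interference. arXiv:2105.03810.
\bibitem[Barvinok(2016)]{Bar} Barvinok, A. (2016). \emph{Combinatorics and Complexity of Partition Functions}. Springer.
\bibitem[Benjamini and Schramm(2001)]{BS} Benjamini, I. and O. Schramm (2001). Recurrence of distributional limits of finite planar graphs. \emph{Electronic Journal of Probability} 6.
\bibitem[Bollob\'as et al.(2007)]{BJR} Bollob\'as, B., S. Janson and O. Riordan (2007). The phase transition in inhomogeneous random graphs. \emph{Random Structures and Algorithms} 31.
\bibitem[Caetano(2015)]{Caetano} Caetano, C. (2015). A test of exogeneity without instrumental variables in models with bunching. \emph{Econometrica} 83.
\bibitem[Clark(2026)]{Clark} Clark, D. A. (2026). Sensitivity bounds and conservative inference for contagion under latent homophily. arXiv:2606.18197.
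\bibitem[Cortez-Rodriguez et al.(2023)]{CEY} Cortez-Rodriguez, M., M. Eichhorn and C. L. Yu (2023). Exploiting neighborhood interference with low-order interactions under unit randomized design. \emph{Journal of Causal Inference} 11.
\bibitem[Dobrushin(1970)]{Dob} Dobrushin, R. L. (1970). Prescribing a system of random variables by conditional distributions. \emph{Theory of Probability and Its Applications} 15.
\bibitem[Dobrushin and Shlosman(1987)]{DS} Dobrushin, R. L. and S. B. Shlosman (1987). Completely analytical interactions: constructive description. \emph{Journal of Statistical Physics} 46.
\bibitem[Egami and Tchetgen Tchetgen(2024)]{ET} Egami, N. and E. J. Tchetgen Tchetgen (2024). Identification and estimation of causal peer effects using double negative controls for unmeasured network confounding. \emph{Journal of the Royal Statistical Society B} 86.
\bibitem[Goldsmith-Pinkham and Imbens(2013)]{GI} Goldsmith-Pinkham, P. and G. W. Imbens (2013). Social networks and the identification of peer effects. \emph{Journal of Business and Economic Statistics} 31.
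\bibitem[Hahn et al.(2001)]{HTV} Hahn, J., P. Todd and W. van der Klaauw (2001). Identification and estimation of treatment effects with a regression-discontinuity design. \emph{Econometrica} 69.
\bibitem[Johnsson and Moon(2021)]{JM} Johnsson, I. and H. R. Moon (2021). Estimation of peer effects in endogenous social networks: control function approach. \emph{Review of Economics and Statistics} 103.
\bibitem[Khan and Tamer(2010)]{KT} Khan, S. and E. Tamer (2010). Irregular identification, support conditions, and inverse weight estimation. \emph{Econometrica} 78.
\bibitem[Kuroki and Pearl(2014)]{KP} Kuroki, M. and J. Pearl (2014). Measurement bias and effect restoration in causal inference. \emph{Biometrika} 101.
\bibitem[Leung(2022)]{Leung} Leung, M. P. (2022). Causal inference under approximate neighborhood interference. \emph{Econometrica} 90.
\bibitem[Liu et al.(2024)]{LWYY} Liu, J., C. Wang, Y. Yin and Y. Yu (2024). Phase transitions via complex extensions of Markov chains. arXiv:2411.06857.
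\bibitem[Loomba and Eckles(2026)]{LE} Loomba, S. and D. Eckles (2026). Off-policy causal estimation in networks. arXiv:2609.02756.
\bibitem[Lyons(1989)]{Lyons} Lyons, R. (1989). The Ising model and percolation on trees and tree-like graphs. \emph{Communications in Mathematical Physics} 125.
\bibitem[McFowland and Shalizi(2023)]{MS} McFowland, E. and C. R. Shalizi (2023). Estimating causal peer influence in homophilous social networks by inferring latent locations. \emph{Journal of the American Statistical Association} 118.
\bibitem[Mossel et al.(2015)]{MNS} Mossel, E., J. Neeman and A. Sly (2015). Reconstruction and estimation in the planted partition model. \emph{Probability Theory and Related Fields} 162.
\bibitem[Patel and Regts(2017)]{PR} Patel, V. and G. Regts (2017). Deterministic polynomial-time approximation algorithms for partition functions and graph polynomials. \emph{SIAM Journal on Computing} 46.
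\bibitem[Shalizi and Thomas(2011)]{ST} Shalizi, C. R. and A. C. Thomas (2011). Homophily and contagion are generically confounded in observational social network studies. \emph{Sociological Methods and Research} 40.
\bibitem[Shao and Shi(2026)]{SS} Shao, S. and K. Shi (2026). Coupling independence implies zero-freeness. arXiv:2610.12456.
\bibitem[Starck(2025)]{Starck} Starck, V. (2025). Improving control over unobservables with network data. arXiv:2511.00612.
\bibitem[van Enter et al.(1993)]{vEFS} van Enter, A. C. D., R. Fern\'andez and A. D. Sokal (1993). Regularity properties and pathologies of position-space renormalization-group transformations. \emph{Journal of Statistical Physics} 72.
\end{thebibliography}

\appendix

\section{Proof of claims}

The constants $C$ and $c$ may change from line to line. They do not depend on $n$, $k$, the target or the particular outcome model.

We use two elementary facts. First, a graph with degrees at most $J$ has at most $J^{2(s-1)}$ connected sets of size $s$ containing a given vertex. Indeed, each is traced by a walk around a spanning tree. Second, for a stem $H\in\T_\Delta$ of length $r$,
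\begin{equation}\label{eq:cond}
\|M_H\|+\|M_H^{-1}\|\le C^r.
\end{equation}
This holds because $K$ is positive and invertible, so the diagonal entries of each $D_j$ lie between two positive constants.

\subsection{Proposition \ref{p:phase}}

\begin{proof}
(a) Let $\mathrm{aut}(F)$ be the number of automorphisms of the rooted tree $F$. Consider the Poisson branching process with mean matrix $K$, started from type $a$, with treatments drawn from $p$. By induction on \eqref{eq:L}, it produces $F$ with probability $L_a(F)/\mathrm{aut}(F)$. Set $u_a(F)=(KL(F))_a/\mathrm{aut}(F)$. When the $\lambda_a$ are equal, the extinction probability is the same for all types. The measures $u_a$ on finite trees therefore have the same finite total mass.

These measures are distinct. To see this, group together types with the same $u_a$, and let there be $q'$ groups. Entrywise products of the vectors $KL(F)$, including the empty product, span the $q'$-dimensional space of vectors that are constant on groups. So the span $E$ of all the $L(F)$ contains $\phi_t\odot\mathbf 1_P$ for every group $P$ and treatment $t$. If some group had two types, their distinct treatment distributions would give $\dim E>q'$. But $K$ maps $E$ injectively into a space of dimension $q'$.

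The ratios $u_a/u_b$ are bounded above and below because $K$ is positive. By Jensen's inequality, $\sum_Fu_a(F)\log(u_a(F)/u_b(F))>0$ for all $b\ne a$. Approximating $u_a$ by a finitely supported rational measure gives a finite list of trees, with repetitions, for which $\prod(KL(F))_a>\prod(KL(F))_b$ for all $b\neq a$. A tree whose branches are many copies of this list has $\ell$ arbitrarily close to the unit vector $e_a$. Since $(Ke_a)_b=W_{ba}\pi_a$ is uniquely largest at $b=a$, this tree satisfies Assumption \ref{a:hom}(ii).

(b) Let $F_a$ be the tree in Assumption \ref{a:hom}(ii), and fix any $t_0$. Choose $x>1$ so that, for every $a$, the closed convex subset
\[
\Omega_a=\{\ell:(K\ell)_a\ge x(K\ell)_b\text{ for all }b\ne a\}
\]
of the simplex contains $\ell(F_a)$ and a relative neighborhood of $e_a$. On $\Omega_a$ the ratios $\Psi_b/\Psi_a$, $b\neq a$, and their gradients are $O(dx^{-d})$. For large $d$, therefore, $\Psi$ is a contraction of $\Omega_a$ into itself with a small Jacobian. Its fixed point $\ell_a$ tends to $e_a$ as $d\to\infty$, so $\Lambda$ is invertible for large $d$. Any $\Delta$ exceeding $d$ and all degrees in the $F_a$ is admissible.
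\end{proof}

\subsection{What one network reveals}

The counting below is standard for sparse random graphs \citep[see][]{BJR}. The eigenvalue method is that of \citet{AHK}.

\begin{lemma}\label{l:data}
Maintain Assumptions \ref{a:form}, \ref{a:hom} and \ref{a:out}, and let $\Delta$ be admissible. There are $\epsilon_0>0$ and an estimator of $(\pi,W,p)$ such that the following hold with probability tending to one, uniformly over outcome models.
\begin{enumerate}
\item[(i)] $|\hat m(F)-m(F)|\le n^{-1/3}$ for all $F\in\T_\Delta$ with $|F|\le\epsilon_0\log n$.
\item[(ii)] After relabelling the types, the error in $(\pi,W,p)$ is at most $n^{-1/3}$.
\item[(iii)] If $H\oplus F\in\T_\Delta$ has $j\le\epsilon_0\log n$ agents, the plug-in versions of $v_H(F)$ and $(M_H\Lambda)^{-1}$ have error at most $C^jn^{-1/3}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $|F|=j\le\log n$. Fix an injection of $F$ into the population and types $(a_u)_{u\in F}$. The probability that the injection is an isomorphism onto a component, with these types, is
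\begin{equation}\label{eq:count}
n^{-(j-1)}\prod_{u\in F}\pi_{a_u}\phi_{T_u}(a_u)\prod_{\text{links }uu'}W_{a_ua_{u'}}\ \big(1+O(j^2/n)\big).
\end{equation}
Here we used that the outside agents independently avoid the image, each with probability $1-\sum_u\lambda_{a_u}/n+O(j^2/n^2)$. Summing the two products over assignments with root type $a$ gives $\pi_aL_a(F)$.

Let $S_F$ be the sum of the root's outcome over all such isomorphisms. Then
\[
E[S_F/n]=\pi'L(F)\,m(F)+O(C^j/n).
\]
For the second moment, consider pairs of injections. If their images meet, they are the same component. At most $j(\Delta!)^j$ isomorphisms have a given image, so these pairs contribute at most $C^jn$. If their images are disjoint, the outcomes are conditionally uncorrelated. The joint probability is then the product of two expressions \eqref{eq:count}, again up to a factor $1+O(j^2/n)$. Hence
\[
E\big(S_F/n-\pi'L(F)\,m(F)\big)^2\le C^j/n.
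\]
The same bound holds with every outcome and $m(F)$ replaced by one, and $\hat m(F)$ is the ratio of the two sums. There are at most $C^j$ trees of size $j$, and $\pi'L(F)\ge C^{-j}$. Chebyshev's inequality at level $n^{-2/5}$ and a union bound give (i) for small $\epsilon_0$.

(ii) Let $U_{ba}=(KL(F_b))_a$. The matrix $U$ is invertible because the $\ell(F_b)$ are close to the columns of $\Lambda$. For $j\le3$, consider a center with branches $F_{b_1},\dots,F_{b_j}$. Count the injections of this tree that preserve links, and that preserve the treatments and degrees of all agents except the center. As in \eqref{eq:count}, the count divided by $n$ has mean
\[
\sum_a\pi_aU_{b_1a}\cdots U_{b_ja}+O(1/n).
\]
Its variance is $O(1/n)$. Indeed, disjoint pairs factorize up to $1+O(1/n)$. The union of an overlapping pair is connected and of bounded size, so such pairs number $O(n)$ in expectation.

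We thus estimate, with error $O_p(n^{-1/2})$,
\[
A_1=U\pi,\qquad A_2=U\diag(\pi)U',\qquad A_3(x)=U\diag(\pi)\diag(U'x)U'.
\]
Now $A_3(x)A_2^{-1}=U\diag(U'x)U^{-1}$. For almost every $x$ its eigenvalues are simple. Its eigenvectors then diagonalize each $A_3(e_b)A_2^{-1}$, and the resulting diagonal is row $b$ of $U$. This determines $U$ up to the order of its columns, as a locally smooth function of the moments. Then $\pi=U^{-1}A_1$.

Requiring the center to have treatment $t$ when $j=1$ gives the moment $U(\pi\odot p(t))$, which determines $p$. Counting two linked centers, with one branch each, gives $U\diag(\pi)W\diag(\pi)U'$, which determines $W$. The same variance bound applies. The sample versions of these formulas therefore have error $O_p(n^{-1/2})$.

(iii) The entries of $\ell(F)$ and of the diagonal factors of $M_H$ are ratios of polynomials in the positive entries of $K$ and $\phi$. These polynomials have degree $O(j)$ and nonnegative coefficients. The relative errors are therefore $O(jn^{-1/3})$. Both $M_H$ and $M_H^{-1}$ are products of $O(j)$ bounded matrices. Finally, in a suitable norm $\Psi$ is a strict contraction on a ball about $\ell_a$ whose interior contains $\ell(F_a)$. The same holds for its plug-in version, whose fixed point is within $O(n^{-1/3})$ of $\ell_a$. Together with (i), these facts give (iii).
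\end{proof}

\subsection{Theorems \ref{thm:id} and \ref{thm:log}}

\begin{proof}[Proof of Theorem \ref{thm:id}]
By Lemma \ref{l:data}, applied with arbitrarily large $\Delta$, the data determine $(\pi,W,p)$ up to labels and $m(F)$ for every finite tree. So each term in \eqref{eq:id} is identified.

Fix a stem $H$. For every $a$ we have $H\oplus\D_sF_a\to H\oplus\D$ and $\ell(\D_sF_a)\to\ell_a$. By \eqref{eq:v} and continuity,
\begin{equation}\label{eq:inner}
\lim_s\big(v_H(\D_sF_1),\dots,v_H(\D_sF_q)\big)=\hh(H\oplus\D)M_H\Lambda.
\end{equation}
The inner limit in \eqref{eq:id} is thus $\hh(H_r\oplus\D)$. This tree agrees with $g$ up to radius $r$, so continuity gives the outer limit.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:log}]
(i) Definition \ref{d:adm} gives $\|\ell(\D_sF_a)-\ell_a\|\le Ce^{-cs}$. By \eqref{eq:v} and \eqref{eq:cond}, the expression in \eqref{eq:id} at finite $(r,s)$ is within $2\rho^r+C^r(\rho^s+e^{-cs})$ of $\hh(g)$. With $s=Nr$ and $N$ a large constant, this is at most $Ce^{-cr}$. The trees involved have at most $C\Delta^{r+s}$ agents. For $r=\lfloor\epsilon\log\log n\rfloor$ and small $\epsilon$, this is $o(\log n)$. Lemma \ref{l:data}(iii) then bounds the sampling error by $n^{-1/4}$.

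(ii) Let $g$ be the infinite binary tree in which everyone has the same treatment $t$, and let $\bar p=\max_ap_a(t)<1$. Conditioning on types and links, the probability that some agent has $G_i^r=g^r$ is at most $n\bar p^{\,2^r}$. Choose the least $r$ that makes this at most $1/n$. Then $r=\log_2\log n+O(1)$.

Compare $h_0=0$ with $h_1(\tilde g,a)=\rho^r1\{\tilde g^r=g^r\}$, taking outcomes equal to their means. Both functions are in the class. With probability at least $1-1/n$ they generate identical data. Their values at $g$ differ by $\rho^r$. Under one of them, the error is therefore at least $\rho^r/2$ with probability at least $(1-1/n)/2$.
\end{proof}

\subsection{Proposition \ref{p:decay}}

\begin{proof}
Fix a bridge, a type $a$ and the traits. Distances are measured in the host. Let $P_Z$ be the $R$-period transition operator on $g[Z]$. It acts on bounded measurable functions $f$ of finitely many states by
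\[
P_Zf(x)=E_x\int f\,d\bigotimes_i\nu_{iR}.
\]
For finite $A\subseteq V$, define
\[
\osc_A(f)=\sup_{x,x'}\Big|\sum_{A'\subseteq A}(-1)^{|A\setminus A'|}f(x'_{A'},x_{V\setminus A'})\Big|,
\]
so that $\osc_\emptyset(f)=\sup|f|$. A difference $\nu'-\nu$ of probability measures equals $\|\nu'-\nu\|_{TV}$ times another such difference. Hence
\begin{equation}\label{eq:tensor}
\Big|\int f\,d\Big(\bigotimes_{i\in I}(\nu_i'-\nu_i)\otimes\bigotimes_{i\notin I}\nu_i\Big)\Big|\le\osc_I(f)\prod_{i\in I}\|\nu_i'-\nu_i\|_{TV}.
\end{equation}
For disjoint finite sets $Z$ and $B$, let $Q_{Z,B}=\sum_{B'\subseteq B}(-1)^{|B\setminus B'|}P_{Z\cup B'}$.

\medskip\noindent\emph{Step 1: separated changes act independently.}
Fix $Z,B,A$ and profiles $x,x'$. Place a \emph{state switch} at each $j\in A$, which changes $x_j$ to $x_j'$. Place a \emph{policy switch} at each $j\in B$, which adds $j$ to $Z$. Join two switches if their agents are within distance $4R$. Call the connected components $\mathcal C_1,\dots,\mathcal C_z$ \emph{clusters}. Let $\nu_i(U)$ be $\nu_{iR}$ when the set $U$ of switches is turned on, using the same shocks for all $U$.

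The measure $\nu_i(U)$ depends only on switches and shocks within distance $R$ of $i$. Let $O_l$ be the set of agents within distance $R$ of $\mathcal C_l$. These sets are disjoint. For $i\in O_l$, the measure $\nu_i(U)$ depends only on $U\cap\mathcal C_l$ and on shocks within distance $2R$ of $\mathcal C_l$. These sets of shocks are also disjoint. Outside $\bigcup_lO_l$, the measures do not depend on $U$.

The alternating sum of $\bigotimes_i\nu_i(U)$ over $U$ therefore factors into a fixed product measure and one signed measure on each $O_l$. Choose a switch $u_l\in\mathcal C_l$. In the $l$th factor, pair each $U\subseteq\mathcal C_l\setminus\{u_l\}$ with $U\cup\{u_l\}$, and telescope the difference over $i\in O_l$. Apply \eqref{eq:tensor} and take expectations, using independence across clusters. This gives
\begin{equation}\label{eq:cluster}
\osc_A(Q_{Z,B}f)\le\sum_{i_1\in O_1,\dots,i_z\in O_z}\osc_{\{i_1,\dots,i_z\}}(f)\prod_{l=1}^z\omega(i_l,\mathcal C_l).
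\end{equation}
Here $\omega(i,\mathcal C)=I_{ij}(R)$, computed in $g[Z]$, if $\mathcal C$ is a single state switch at $j$. Otherwise $\omega(i,\mathcal C)=2^{|\mathcal C|}$.

\medskip\noindent\emph{Step 2: convergence and continuity.}
For a single state switch, \eqref{eq:cluster} gives $\sum_j\osc_{\{j\}}(P_Zf)\le\delta\sum_i\osc_{\{i\}}(f)$. Thus the range of $x\mapsto E_x[y(X_{o,tR},a)]$ has diameter at most $2\delta^t$. By the Markov property, the closed convex hulls of these ranges are nested as the number of periods increases. So the limit in Assumption \ref{a:stab} exists, and it lies in each hull.

If two trees agree up to radius $tR$, give them the same traits on the common ball. The function above is then the same for both, so their limits differ by at most $2\delta^t$. Averaging over traits proves the second claim of the proposition.

\medskip\noindent\emph{Step 3: summing over clusters.}
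Choose $\alpha>0$ small enough that $\gamma=e^{4R\alpha}$ satisfies $\gamma\delta<1$ and $\gamma\le3/2$. Give a state switch weight $\gamma\zeta$ and a policy switch weight $\gamma\eta$, where $\eta=\zeta^2$. The weight of a cluster is the product of the weights of its switches.

Let $J=2(2\Delta)^{4R+1}$, which bounds the number of possible switches within distance $4R$ of an agent. At most $J^{2s-1}$ possible clusters of size $s$ come within distance $R$ of a given $i$. The sum of $\omega(i,\mathcal C)$ times the weight of $\mathcal C$, over all such clusters, is therefore at most
\begin{equation}\label{eq:small}
\gamma\delta\zeta+2J\gamma\zeta^2+\sum_{s\ge2}J^{2s-1}(2\gamma\zeta)^s\le\zeta,
\end{equation}
for a sufficiently small $\zeta\in(0,1/6]$, which we now fix.

In a term of \eqref{eq:cluster}, put $I=\{i_1,\dots,i_z\}$. The switches can be joined one at a time to $I$, or to an earlier switch, by paths of length at most $4R$. So
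\[
\tau(Z\cup B\cup A)\le\tau(Z\cup I)+4R(|A|+|B|).
\]
Moreover, $A$, $B$ and the term are determined by $I$ and the cluster assigned to each $i\in I$. Sum over these clusters without restriction and apply \eqref{eq:small}. We obtain
\begin{equation}\label{eq:key}
\sum_{B:\,B\cap Z=\emptyset}\sum_A\eta^{|B|}\zeta^{|A|}e^{\alpha\tau(Z\cup B\cup A)}\osc_A(Q_{Z,B}f)\le\sum_I\zeta^{|I|}e^{\alpha\tau(Z\cup I)}\osc_I(f).
\end{equation}

\medskip\noindent\emph{Step 4: iteration.}
For a family $f=(f_Z)$ of functions of the states, let $\nabla_Sf=\sum_{B\subseteq S}(-1)^{|S\setminus B|}f_B$ and
\[
\mathcal N(f)=\sum_{S,A}\eta^{|S|}\zeta^{|A|}e^{\alpha\tau(S\cup A)}\osc_A(\nabla_Sf).
\]
Let $Pf$ be the family $(P_Zf_Z)$. Substituting $f_B=\sum_{Z\subseteq B}\nabla_Zf$ gives
\[
\nabla_S(Pf)=\sum_{Z\subseteq S}Q_{Z,S\setminus Z}\nabla_Zf.
\]
By \eqref{eq:key}, $\mathcal N(Pf)\le\mathcal N(f)$.

Start from $f_Z(x)=y(x_o,a)$, for which $\mathcal N(f)\le e^\alpha(1+2\zeta)\le2$. Then $\mathcal N(P^tf)\le2$ for all $t$. Keep only the terms with $A=\emptyset$, let $t\to\infty$ using Step 2 and Fatou's lemma, and average over traits. This bounds the sum defining the norm at $Z=\emptyset$. For any other $Z$, apply the same bound to the bridge $B\mapsto g[Z\triangle B]$.
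\end{proof}

\subsection{Lemma \ref{l:extra}}\label{s:extra}

\begin{proof}
Let $\bar f$ be the multi-affine extension of the restriction of $f$ to subsets of $V_s$, and set
\[
\varphi(t)=\bar f(t\mathbf 1)=\sum_{S\subseteq V_s}t^{|S|}\nabla_Sf(\emptyset).
\]
Then $\varphi(1)=f(V_s)$. For $t\in[0,1]$, let $Z_t$ contain each agent of $V_s$ independently with probability $t$. For complex $u$, multi-affinity gives
\[
\varphi(t+u)=E\bar f(\mathbf 1_{Z_t}+u\mathbf 1)=E\sum_{S\subseteq V_s}(-1)^{|S\cap Z_t|}u^{|S|}\nabla_Sf(Z_t).
\]
Hence $|\varphi|\le\|f\|$ within distance $\eta$ of $[0,1]$.

Following \citet{Bar}, we map a disc into this region. Put
\[
x=1-e^{-2/\eta},\qquad\psi(z)=-\tfrac\eta2\log(1-xz),\qquad r_0=(1-e^{-1-2/\eta})/x>1.
\]
The series $\psi$ has nonnegative coefficients, $\psi(0)=0$ and $\psi(1)=1$. For $|z|\le r_0$, its real part lies in $[-\eta/2,1+\eta/2]$, and its imaginary part is at most $0.8\eta$ in absolute value. So $|\varphi\circ\psi|\le\|f\|$ on this disc.

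Let $k'=\lfloor\alpha k/(2\log(1/\eta))\rfloor$. Define $w_{k,j}$ to be the sum of the coefficients of $z^0,\dots,z^{k'}$ in $\psi(z)^j$. Then $w_{k,j}\in[0,1]$, and $w_{k,j}=0$ for $j>k'$. The Taylor polynomial of $\varphi\circ\psi$ of degree $k'$, evaluated at one, equals $\sum_{S\subseteq V_s}w_{k,|S|}\nabla_Sf(\emptyset)$. By Cauchy's estimate it is within $\|f\|r_0^{-k'}/(r_0-1)$ of $f(V_s)$. Dropping the terms with $\tau(S)>k$ gives $\mathcal E_kf$, and changes the sum by at most
\[
\eta^{-k'}e^{-\alpha k}\|f\|\le e^{-\alpha k/2}\|f\|.
\]

Finally, at most $\sum_{j\le k}(2\Delta)^{2(j-1)}2^j\le(8\Delta^2)^k$ sets have $\tau(S)\le k$. Each difference has at most $2^k$ terms.
\end{proof}

\subsection{Theorem \ref{thm:poly}}

The regression $m$ is discontinuous in general, so Proposition \ref{p:decay} does not apply to it. The next lemma shows that it is nevertheless regular along each of the $q$ approaches to $\D$.

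\begin{lemma}\label{l:side}
Maintain the hypotheses of Theorem \ref{thm:poly}. Suppose that $\ell(F_a)$ is close enough to $\ell_a$, and that $\eta$ and $\alpha$ are small enough. Then, for every stem $H\in\T_\Delta$ of length $r$, the function $Z\mapsto v_H(F_a[Z])$ on the inner bridge has norm at most $C^r$.
\end{lemma}

\begin{proof}
Write $\ell(F_a[Z])=\sum_{S\subseteq Z}c_S$ by M\"obius inversion. An agent of $\D$ affects $F_a[Z]$ only if all her ancestors in $\D$ belong to $Z$. So $c_S=0$ unless $S$ is empty or is a connected subset of $\D$ containing its root. For such sets $\tau(S)\le r+1+|S|$. We claim that, for some $\vartheta>1$,
\begin{equation}\label{eq:wiener}
\sum_S\vartheta^{|S|}|c_S|\le C.
\end{equation}

Let $\Gamma$ be the Jacobian of $\Psi$ at $\ell_a$. On the vectors whose entries sum to zero, choose a norm $|\cdot|$ in which $\Gamma$ has operator norm $\gamma<1$. Fix $\vartheta>1$ with $\vartheta\gamma<1$. Suppose an agent has treatment $t_0$, and her $d$ branches have normalized likelihoods $\ell_a+x_1,\dots,\ell_a+x_d$. Write her own normalized likelihood as $\ell_a+\Xi(x_1,\dots,x_d)$. The map $\Xi$ is analytic near zero and vanishes there. By symmetry its linear part is $d^{-1}\sum_i\Gamma x_i$.

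Fix $s$. For a function $x(Z)=\sum_{S\subseteq Z}x_S$ on subsets of $V_s$, let $[x]=\sum_S\vartheta^{|S|}|x_S|$. On scalar functions this norm is submultiplicative, because $|S\cup S'|\le|S|+|S'|$. Substitution into the power series of $\Xi$ shows that, for small $\epsilon$,
\[
\max_i[x_i]\le\epsilon\quad\text{implies}\quad[\Xi(x_1,\dots,x_d)]\le\gamma\epsilon+C\epsilon^2,
\]
with $C$ independent of $s$.

For $u\in\D$, let $\ell_a+x_u(Z)$ be the normalized likelihood of the subtree at $u$. Put $x^*=\ell(F_a)-\ell_a$. If $u$ has children $u_1,\dots,u_d$ in $\D$, then
\[
x_u=x^*+1\{u\in Z\}\big(\Xi(x_{u_1},\dots,x_{u_d})-x^*\big).
\]
Outside $V_s$ we have $x_u=x^*$. Choose $\epsilon$, and then $|x^*|$, so small that $(1+\vartheta)|x^*|+\vartheta(\gamma\epsilon+C\epsilon^2)\le\epsilon$. Induction toward the root gives $[x_u]\le\epsilon$ for every $u$. Letting $s\to\infty$ proves \eqref{eq:wiener}.

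By \eqref{eq:v}, with $g[Z]$ the inner bridge,
\[
v_H(F_a[Z])=\sum_S1\{S\subseteq Z\}\,\hh(g[Z\cup S])M_Hc_S.
\]
The indicator depends only on $Z\cap S$, and $\hh(g[Z\cup S])$ depends only on $Z\setminus S$. A difference $\nabla_B$ of their product is thus a difference over $B\cap S$ times a difference over $B\setminus S$. The first factor is at most one in absolute value. Also $\tau(B)\le\tau(S)+\tau(B\setminus S)$. By Proposition \ref{p:decay}, each coordinate of $1\{S\subseteq Z\}\hh(g[Z\cup S])$ has norm at most $2(1+\eta)^{|S|}e^{\alpha\tau(S)}$. Take $(1+\eta)e^\alpha\le\vartheta$, and sum over $S$ using \eqref{eq:cond} and \eqref{eq:wiener}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:poly}]
Fix $F_1,\dots,F_q,\eta,\alpha$ so that Proposition \ref{p:decay} and Lemmas \ref{l:data} and \ref{l:side} apply. First run Algorithm \ref{alg} with population quantities in place of estimates.

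For a stem $H$ of length $k$ and $s\ge k$, the inner bridge has $F_a[V_s]=\D_{s-k}F_a$. Apply Lemmas \ref{l:extra} and \ref{l:side}, let $s\to\infty$, and use \eqref{eq:inner} and \eqref{eq:cond}. This shows that Step 2 computes $\hh(H\oplus\D)$ with error at most $C_1^ke^{-cNk}$. The constants $C_1$ and $c$ do not depend on $N$.

Step 3 multiplies these errors by at most $(16\Delta^2)^k$. With exact inputs, it would return $\hh(H_k\oplus\D)$ with error at most $Ce^{-ck}$, by Proposition \ref{p:decay} and Lemma \ref{l:extra}. Finally, $H_k\oplus\D$ agrees with $g$ up to radius $k$. The total error is at most
\[
(16\Delta^2C_1)^ke^{-cNk}+Ce^{-ck}+2\delta^{\lfloor k/R\rfloor}.
\]
Fix $N$ so large that this is at most $Ce^{-c'k}$ for some $c'>0$. The bound is uniform in $g$.

Now consider sampling error. Each coordinate of the output is a sum of at most $C^k$ terms. Each term is a number in $[-1,1]$, times a value $v_H(F)$, times an entry of $(M_H\Lambda)^{-1}$. Here $H\oplus F\in\T_\Delta$ has at most $C_2k$ agents, and both factors are bounded by $C^k$. Take $k=\lfloor\epsilon\log n\rfloor$ with $C_2\epsilon\le\epsilon_0$. On the event of Lemma \ref{l:data}, which does not depend on $g$, the sampling error is at most $C_3^kn^{-1/3}$. Reduce $\epsilon$ so that $C_3^k\le n^{1/12}$. The theorem follows for any positive $\kappa<\min\{c'\epsilon,1/4\}$.
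\end{proof}

\subsection{Theorem \ref{thm:sharp}}

\begin{proof}
Let $x_u$ be half the log likelihood ratio of the subtree at $u$. Then \eqref{eq:L} becomes
\[
x_u=\beta T_u+\sum_{u'\text{ child of }u}\chi(x_{u'}),\qquad\chi(x)=\artanh(\theta\tanh x).
\]
The same recursion holds in the capped population, because the shape is independent of the types. The function $\chi$ is odd, bounded and increasing. Its derivative equals $\theta$ at zero and is strictly decreasing in $|x|$. Put $d=\Delta-1$ and $t_0=0$.

(i) In this coordinate $\Psi$ is the map $d\chi$. If $d\theta>1$, strict concavity gives a unique positive fixed point $x^+$. It attracts every positive starting value, and $d\chi'(x^+)<1$. The point $-x^+$ has the symmetric properties. Let $F_1$ and $F_2$ be single agents with treatments $1$ and $-1$. Then Definition \ref{d:adm} holds. For $g\in\T_\Delta$, formula \eqref{eq:id} uses only finite trees in $\T_\Delta$. Each has positive probability, so the proof of Theorem \ref{thm:id} applies.

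(ii) The shape of $\chi'$ implies $\chi(x+w)-\chi(x-w)\le2\chi(w)$ for $w\ge0$. Let $w_0=\infty$ and $w_{j+1}=d\chi(w_j)$. Since $d\theta\le1$, we have $d\chi(w)<w$ for $w>0$, so $w_j\downarrow0$.

If two finite trees in $\T_\Delta$ agree up to radius $r$, induction from depth $r$ shows that their root values differ by at most $2\Delta\chi(w_{r-1})$. Thus
\[
\mu(g)=\lim_r\tanh x_o(g^r)
\]
exists, the convergence is uniform, and $\mu$ is continuous on $\T_\Delta$ with $|\mu|<1$. The same argument applies at every agent. So the posterior law of the types given $g^r$ converges to a law $\Pi_g$, which is insensitive to the boundary and hence to the choice of root. By martingale convergence, $\Pi_G$ is the conditional law of the types given the rooted network $G$.

In the first model let $Y_i=\sigma_i$, so that $h(g,a)=a$. In the second, draw the outcomes in any network $g$ from $\Pi_g$, independently of the true types. Then $h(g,a)=\mu(g)$. Both functions are continuous, and they differ at every $(g,a)$. In both models, the observed outcomes have conditional law $\Pi_G$. Finally, $\mu(g)=0$ if all treatments are zero, and $\mu(g)\ge\tanh\beta$ if all are one.

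The first model satisfies Assumption \ref{a:stab} trivially. For the second, let $X_{it}\in\{-1,1\}$ have conditional mean
\[
\tanh\Big(\beta T_i+\artanh(\theta)\sum_{j\text{ linked to }i}X_{j,t-1}\Big).
\]
This is the conditional law of one coordinate of $\Pi_g$ given the others. A tree is bipartite, and under $\Pi_g$ the coordinates on one side are independent given those on the other. So if the process starts from $\Pi_g$, each side keeps its marginal law, and $E[X_{ot}]=\mu(g)$ for all $t$. Changing one neighbor's state moves the update law by at most $\theta$ in total variation. Hence $\mathcal R(1)\le\Delta\theta$, which proves the last claim.
\end{proof}

\end{document}
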